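\documentclass[journal,12pt,onecolumn,draftclsnofoot]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Age of Incorrect Information for Unknown Birth--Death Sources: Doubly Logarithmic Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Optimal policies for the Age of Incorrect Information (AoII) are usually computed from a model of the source. We ask how much is lost without one. A transmitter observes an arbitrary birth--death Markov chain and pays a price $\lambda$ for each use of an erasure channel with feedback. The receiver holds the last delivered value. Each incorrect slot is weighted by a nondecreasing, doubling function of the error. We construct one causal policy, using no knowledge of the chain, whose expected AoII plus transmission cost is $O(\log\log\lambda)\cdot(J^*+\lambda)$. Here $J^*$ is the expected cost of a transmitter that knows the entire future. The bound is uniform in the transition probabilities, the number of states and the horizon. Its constant depends only on the erasure probability and the doubling constant. The policy sometimes sends a stored sample. A variant that sends only fresh samples has factor $O((\log\log\lambda)^2)$. When the weight is the absolute error, we prove that every model-free policy loses a factor $\Omega(\log\log\lambda)$ on some chain and horizon. On a reliable channel, this holds even against a causal transmitter that knows the chain and sends only fresh samples.
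\end{abstract}

\section{Introduction}
A remote monitor is useful only while its picture of the source is right. The Age of Information \cite{kaul} measures how old that picture is. The Age of Incorrect Information (AoII) \cite{maatouk} measures how long it has been wrong, so it also responds to the behavior of the source.

Chen and Ephremides \cite{chen} weight each incorrect slot by the distance between the source and the estimate. Their source moves between adjacent states with one known probability, and their channel is unreliable. Under a power constraint, they show that a mixture of two threshold policies is optimal. The analysis treats the distance itself as a Markov chain, which requires the source to behave alike at all states. Birth--death sources such as queues and inventories do not. They have drifts, boundaries and sticky states, and the transmitter seldom knows where these are.

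Later work has widened the model in several directions. A distance-based AoII is studied for pull-based scheduling in \cite{kriouile1}. General finite Markov sources are treated in \cite{cosandal1,cosandal2,bount}, where thresholds are computed from known source dynamics. For an unknown source, \cite{kriouile2} obtains logarithmic regret in a pull-based system with a symmetric chain and one unknown parameter. We know of no AoII guarantee that holds uniformly over all birth--death sources. Learning the chain first cannot give one, since a large source may keep entering regions that have never been observed.

We therefore turn to competitive analysis, which has been applied to the Age of Information \cite{tseng} and to tracking with resets \cite{usami}. We borrow two devices from the literature on online algorithms. One is to end a phase when every fixed decision has become expensive, as Borodin, Linial and Saks do for uniform task systems \cite{bls}. The other is to bisect the interval of values that remain plausible, as in the online tracking of Yi and Zhang \cite{yi}. These devices lead to a logarithmic ratio. Markov inputs are known to help in paging when the chain is given \cite{karlin}. We show that the birth--death property reduces our ratio exponentially, although the chain is never given.

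Let $\lambda$ be the price of a transmission attempt, and let the mismatch be a nondecreasing, doubling function of the distance. Our contributions are as follows. 1) We give a model-free policy that may send stored samples and is within a factor $O(\log\log\lambda)$ of the clairvoyant optimum, up to an additive term that does not grow with time. This holds for every birth--death source and every horizon. 2) We obtain the factor $O((\log\log\lambda)^2)$ with fresh samples only, which is the transmitter of \cite{chen}. 3) For the absolute distance, we prove a lower bound $\Omega(\log\log\lambda)$ for every model-free policy. The first result is thus order-optimal for the metric of \cite{chen}.

Section \ref{sec-system} describes the system. Section \ref{sec-opt} builds and analyzes the policy. Section \ref{sec-lower} gives the lower bound. Detailed proofs are collected in the appendices.

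\section{System Overview}\label{sec-system}
\subsection{Communication Model}
The source $\{X_t\}_{t\ge0}$ is a time-homogeneous Markov chain on the integers with $|X_{t+1}-X_t|\le1$. We assume nothing else. Its transition probabilities may vary from state to state and may vanish, and its state space may be infinite.

In slot $t$, the transmitter observes $X_t$ and either stays idle ($a_t=0$) or attempts to send a value ($a_t=1$). We call $X_t$ a \emph{fresh} sample and an earlier observation a \emph{stored} sample. The channel is good in each slot with probability $p_s>0$, independently of other slots and of the source. The transmitter learns the outcome of an attempt at once. If a value is delivered, it becomes the receiver's estimate $\hat X_{t+1}$. Otherwise, $\hat X_{t+1}=\hat X_t$. Initially, $\hat X_0=X_0$.

\subsection{Age of Incorrect Information}
The mismatch at distance $d$ is $g(d)$. We assume that $g$ is nondecreasing, $g(0)=0$, $g(1)=1$, and $g(2d)\le\kappa g(d)$ for a constant $\kappa$. Hence $g$ grows at most polynomially, and $g(d+d')\le\kappa(g(d)+g(d'))$. Examples are the indicator of an error, the absolute error and the squared error. The AoII starts at $\Delta_0=0$ and evolves as
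\[
\Delta_{t+1}=\one_{\{X_{t+1}\ne\hat X_{t+1}\}}\Big(\one_{\{X_t\ne\hat X_{t+1}\}}\Delta_t+g(|X_{t+1}-\hat X_{t+1}|)\Big).
\]
It is reset when the source meets the estimate or a fresh sample is delivered. With $g(d)=d$ and fresh samples, this is the AoII of \cite{chen}.

\subsection{Problem Formulation}
A power constraint is handled by putting a price $\lambda$ on each attempt. The cost of a policy $\phi$ up to time $T$ is
\[
J_T(\phi)=\E\Big[\sum_{t=0}^{T}(\Delta_t+\lambda a_t)\Big].
\]
The benchmark $J_T^*$ is the expected minimum cost of a \emph{clairvoyant} transmitter, which knows the whole source path, may send any integer, and has a perfect channel. It is a lower bound on the cost of every policy. A causal policy is \emph{model-free} if it does not depend on the transition probabilities.

Throughout, $\lambda\ge16$, logarithms have base $2$, and $\Lambda=\log\log\lambda$. Constants in $O(\cdot)$ depend only on $\kappa$ and $p_s$.

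For a model-free policy and a fixed $X_0$, both $J_T(\phi)$ and $J_T^*$ are polynomials in the transition probabilities on $[X_0-T,X_0+T]$. By continuity, it suffices to prove uniform upper bounds for finite irreducible chains with at least two states. We assume such a chain in the proofs for Section \ref{sec-opt}. Each statement below has a \emph{mirror image}, obtained by reflecting the integers.

\section{Problem Optimization}\label{sec-opt}
\subsection{Epochs and Blocks}
A window $(s,t]$ consists of the slots $s+1,\dots,t$. For an integer $v$, define
\[
C_v^+(s,t]=\sum_{s<i\le j\le t}g(|X_i-v|)\,\one_{\{X_i,\dots,X_j>v\}}.
\]
Define $C_v^-$ in the same way with $X_i,\dots,X_j<v$, and let $C_v=C_v^++C_v^-$. Three facts are immediate.
\begin{itemize}
\item $C_v^+$ is nonincreasing in $v$, and $C_v^-$ is nondecreasing in $v$.
\item Both are superadditive over disjoint subwindows.
\item If the estimate equals $v$ throughout a window, the total AoII there is at least $C_v$.
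\end{itemize}

The policy divides time into \emph{epochs}. Let $\epsilon=2^{-21}$. In an epoch starting at $s_0$, the set of \emph{survivors} at time $t$ is
\[
I_t=\{v:\ C_v^+(s_0,t]<\epsilon\lambda\ \text{ and }\ C_v^-(s_0,t]<\epsilon\lambda\}.
\]
This is a shrinking interval. If it becomes empty, the epoch ends at once and is called \emph{successful}. Every transmitter pays at least $\epsilon\lambda$ in a successful epoch, because it either makes an attempt or leaves the estimate fixed.

If $v\ne v'$ both survive, then each slot so far has added at least one to $C_v+C_{v'}$. Therefore,
\begin{equation}\label{eq-short}
|I_t|\ge2\quad\Longrightarrow\quad t-s_0+1\le\lambda .
\end{equation}
We say that the source is \emph{high} at time $t$ if $X_t\ge v$ for all $v\in I_t$, and \emph{low} if $X_t\le v$ for all $v\in I_t$. It is both when $I_t$ is empty.

An epoch is divided into \emph{blocks}. Each block has a \emph{target} $w$, which the transmitter wants the receiver to hold. A block starting at $s$ ends at the first $t$ with $C_w(s,t]\ge2\lambda$, unless the operation containing it ends sooner. We use three operations.
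\begin{itemize}
\item A \emph{test} of $w$ is a full block with target $w$. On it, $C_w^+\ge\lambda$ or $C_w^-\ge\lambda$. Afterward, all survivors lie strictly on one side of $w$.
\item \emph{Narrowing} by a finite set $S$ means testing a median of $S\cap I_t$ until this set is empty. It takes at most $1+\log|S|$ blocks.
\item A \emph{run} from time $s$ lasts until the window $(s,t]$ is \emph{complete}, meaning that $C_v(s,t]\ge\epsilon\lambda$ for every $v$ not visited in it. The first target is $X_s$. Each later target is a median of the source values in the preceding block, chosen among those values.
\end{itemize}
The end of a run depends only on the source path. Any window containing a complete window is complete. Every point that survives a run was visited during that run.

\begin{remark}
One run followed by narrowing by $I_t$ makes an epoch successful on every path. This may take order $\log\lambda$ tests. To do better, we narrow only by sets of polylogarithmic size, and show that the Markov property disposes of the remaining survivors.
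\end{remark}

\subsection{Structural Results}
We begin with two properties of runs.

\begin{lemma}[Short runs]\label{le-run}
On every source path, a run has at most $\Lambda+3$ blocks.
\end{lemma}
\begin{proof}
A point can stay cheap without being visited only if the block lengths satisfy a squaring recursion. See Appendix \ref{app-run}.
\end{proof}

\begin{lemma}[Reaching the ends]\label{le-ends}
Start consecutive runs at a stopping time in an epoch, and condition on the past.
\begin{itemize}
\item[(a)] With probability at least $1/4$, the source is high or low at some time by the end of the second run.
\item[(b)] If the source starts low, then with probability at least $1/2$ it is high at some time by the end of the third run.
\end{itemize}
\end{lemma}
\begin{proof}
The maximum of a run is stochastically increasing in its starting state. See Appendix \ref{app-ends}.
\end{proof}

Let $\pi$ be a positive multiple of the stationary distribution. We write $\pi[x,y)$, $\pi(x,y)$ and so on for its mass on intervals. Give the edge $(x,x+1)$ the resistance $1/(\pi(x)P_{x,x+1})$, and let $\rho(x,y)$ be the total resistance between $x$ and $y$. We use the following standard facts \cite{lyons}.
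\begin{itemize}
\item[(M1)] Let $y,z>c$. Starting from $y$, the expected number of visits to $z$ before hitting $c$ is $\pi(z)\rho(c,\min\{y,z\})$.
\item[(M2)] Let $c<x\le y$. Starting from $x$, the chain hits $y$ before $c$ with probability $\rho(c,x)/\rho(c,y)$.
\item[(M3)] The expected number of visits to $z$ between consecutive visits to $x\neq z$ is $\pi(z)/\pi(x)$.
\end{itemize}
For a fixed $c$, put $n_z=\pi(z)\rho(c,z)$ and
\[
G_c(B)=\sum_{c<z\le y\le B}g(y-c)\,n_yn_z .
\]
These quantities appear only in the analysis. The next two lemmas say what a single passage of the source reveals about them.

\begin{lemma}[Cost of a descent]\label{le-descent}
Start at $B>c$, and let $0<\theta<1/4$. With probability at least $1-4\theta$, the cost $C_c^+$ over the slots before hitting $c$, including the initial slot, is at least $\theta^2G_c(B)/2$.
\end{lemma}
\begin{proof}
We bound each term separately and then average. See Appendix \ref{app-descent}.
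\end{proof}

\begin{lemma}[Mass from one ascent]\label{le-mass}
Let $\delta=2^{-15}/\log^2\lambda$. Start at $A$, and fix a state $B\ge A$ with $B-A+1\le\lambda$. Let $\nu_t$ count the visits to a set in slots $0,\dots,t$. With probability at least $1-2^{-8}$,
\[
\nu_t[x,y)<\delta\,\nu_t[y,B]\quad\Longrightarrow\quad\pi[x,y)\le3\pi[y,B]
\]
simultaneously for all $t\le\lambda-1$ and $A\le x<y\le B$.
\end{lemma}
\begin{proof}
Only $O(\log^2\lambda)$ combinations of a mass scale and a time scale need to be checked. See Appendix \ref{app-mass}.
\end{proof}

\subsection{Model-Free Policy}
An epoch consists of the following steps, unless it succeeds earlier. The next epoch starts when it ends.

\paragraph*{Step 1} Perform up to two runs, stopping at the first time $\sigma_0$ when the source is high or low. Suppose it is high, and otherwise use the mirror image of what follows. Then wait in turn until it is low (time $\sigma_1$), high (time $\sigma_2$) and low (time $\sigma_3$), performing up to three new runs in each wait. If any of these four allowances is exhausted, end the epoch. Put $B=X_{\sigma_0}$ and $A=X_{\sigma_1}$, so that $I_{\sigma_3}\subseteq[A,B]$.

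\paragraph*{Step 2} Let $\nu^\uparrow$ and $\nu^\downarrow$ count visits during $[\sigma_1,\sigma_2]$ and $[\sigma_2,\sigma_3]$, respectively. Let $S_1$ contain the endpoints of $I_{\sigma_3}$ and every $y\in I_{\sigma_3}$ such that, for some integer $j\ge0$,
\[
\nu^\uparrow[y,B]\ge(1+\delta)^j>\nu^\uparrow(y,B]\qquad\text{or}\qquad\nu^\downarrow[A,y]\ge(1+\delta)^j>\nu^\downarrow[A,y).
\]
Narrow by $S_1$. Any remaining survivors lie strictly between two consecutive points $a'<b'$ of $S_1$.

\paragraph*{Step 3} Let $S_2$ contain $a'$, $b'$ and all points $a'+2^j$ and $b'-2^j$, $j\ge0$, between them. Narrow by $S_2$. Any remaining survivors lie strictly between consecutive points $a<b$ of $S_2$. Then $b-a\ge2$, and the dyadic spacing gives
\begin{equation}\label{eq-thin}
b-a\le\min\{a-a',\,b'-b\}.
\end{equation}

\paragraph*{Step 4} Repeat $K=\lceil2^{29}\kappa\rceil$ times: perform a run, test $a$, and test $b$.

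\medskip
By \eqref{eq-short}, $|S_1|=O(\log^3\lambda)$ and $|S_2|=O(\log\lambda)$. Together with Lemma \ref{le-run}, this shows that every epoch has $O(\Lambda)$ blocks. The blocks and targets depend only on the source path. Each target is a value that the source has taken since time $s_0$, inclusive.

It remains to specify the transmissions. We define two policies.
\begin{itemize}
\item Policy $\phi_\lambda$ sends fresh samples from the start of each block until one is delivered. It then sends the target until it is delivered, and stays idle afterward. A new block restarts this procedure.
\item Policy $\phi_\lambda^{f}$ sends only fresh samples. At the start of each block, and whenever $X_t=w\ne\hat X_t$, it transmits until a delivery occurs. In other slots, it transmits with probability $\gamma\sqrt{g(|\hat X_t-w|)/\lambda}$. The constant $\gamma$ is fixed in Appendix \ref{app-block}.
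\end{itemize}

\subsection{Performance Guarantee}
\begin{proposition}[Success of an epoch]\label{prop-success}
Given the past, every epoch is successful with probability at least $2^{-7}$.
\end{proposition}
\begin{proof}
After Step 3, the interval $(a,b)$ is small in length, and very likely in stationary mass, compared with its surroundings on both sides. Each survivor is closer in resistance to one of the two endpoints, and testing that endpoint is then likely to eliminate it. Appendix \ref{app-success} gives the argument.
\end{proof}

\begin{proposition}[Cost of a block]\label{prop-block}
Fix the source path, and suppose that $m$ blocks start before time $T$. The expected cost up to $T$ is $O(m\lambda)$ under $\phi_\lambda$ and $O(m\lambda\Lambda)$ under $\phi_\lambda^f$.
\end{proposition}
\begin{proof}
See Appendix \ref{app-block}.
\end{proof}

\begin{theorem}[Competitive ratio]\label{theo-upper}
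For every birth--death source, every $\lambda\ge16$ and every $T$,
\[
J_T(\phi_\lambda)\le O(\Lambda)\,(J_T^*+\lambda),\qquad J_T(\phi_\lambda^f)\le O(\Lambda^2)\,(J_T^*+\lambda).
\]
The constants depend only on $\kappa$ and $p_s$.
\end{theorem}
\begin{proof}
Let $M$ be the number of epochs that start before $T$. Whether an epoch is among them is known at its start. By Proposition \ref{prop-success}, the expected number of successful ones is at least $2^{-7}\E M$. All but the last end by time $T$, so
\[
J_T^*\ge\epsilon\lambda\,(2^{-7}\E M-1).
\]
Thus $\lambda\E M=O(J_T^*+\lambda)$. At most $O(\Lambda M)$ blocks start before $T$, and Proposition \ref{prop-block} completes the proof.
\end{proof}

We now return to the power constraint. Let $\bar\Delta$ and $\bar R$ be the upper limits of the time averages of $\E\Delta_t$ and $\E a_t$.

\begin{corollary}[Power constraint]
Suppose that some transmitter, possibly clairvoyant, achieves $\bar\Delta\le D$ and $\bar R\le\alpha$, where $\alpha>0$. With $\lambda=\max\{16,D/\alpha\}$, policy $\phi_\lambda$ achieves
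\[
\bar\Delta\le O(\Lambda)(D+\alpha),\qquad\bar R\le O(\Lambda)\,\alpha .
\]
The same holds for $\phi_\lambda^f$ with $\Lambda^2$ in place of $\Lambda$.
\end{corollary}
\begin{proof}
We have $\limsup_TJ_T^*/T\le D+\lambda\alpha\le2\lambda\alpha$. Apply Theorem \ref{theo-upper} to each of the two nonnegative parts of the cost.
\end{proof}

Periodic transmission at rate at most $\alpha$ has an average AoII polynomial in $1/\alpha$. Hence $\Lambda=O(\log\log(16/\alpha))$ when $\alpha\le1$ and $D$ is the optimal value. Note that the corollary allows extra power, and that the single number $\lambda$ must be supplied.

\section{Lower Bound}\label{sec-lower}
The doubly logarithmic loss does not come from the strength of the benchmark. Knowledge of the chain is already worth that much.

\begin{theorem}[Price of not knowing the source]\label{theo-lower}
Let $g(d)=d$ and let $\lambda$ be sufficiently large. Fix an integer $m\ge1$ and a model-free policy $\phi$, which may be randomized and may send arbitrary values. There are a finite birth--death source and a horizon $T$ such that
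\[
J_T(\phi)=\Omega(m\lambda\Lambda),\qquad J_T^*=O(m\lambda),
\]
with absolute constants. When $p_s=1$, a causal policy that knows the source and sends only fresh samples also has cost $O(m\lambda)$.
\end{theorem}
\begin{proof}
We hide the best estimate among about $\sqrt{\log\lambda}$ distance scales. Rare moves of the source reveal its index one bit at a time, and each bit costs $\Omega(\lambda)$. The construction is in Appendix \ref{app-lower}.
\end{proof}

Since $m$ is arbitrary, no additive term depending only on $\lambda$ can absorb the gap. For the absolute distance and a fixed $p_s$, the best ratio of a model-free policy with stored samples is therefore $\Theta(\log\log\lambda)$.

\section{Conclusion}
One policy tracks every birth--death source within a doubly logarithmic factor of the clairvoyant cost, with no dependence on the number of states. For the distance-weighted AoII, this order is optimal when stored samples are allowed. With fresh samples only, we have placed the ratio between $\log\log\lambda$ and its square, and we have not closed that gap. Our constants are large and have not been optimized. The lower bound concerns guarantees that are uniform over sources and horizons, so it does not rule out eventually learning one fixed finite chain.

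\appendices

\section{Proof of Lemma \ref{le-run}}\label{app-run}
Suppose that the run continues after $m\ge2$ blocks, of lengths $t_1,\dots,t_m$. Then some unvisited $v$ has $C_v<\epsilon\lambda$ over these blocks. By symmetry, assume that the source stays above $v$.

Fix $k<m$. Let $w$ be the target of block $k+1$, and put $r=g(w-v)$. At least half of the source values in block $k$ are at least $w$. Pairing their slots with the slots of block $m$ gives
\[
rt_kt_m/2<\epsilon\lambda .
\]
In block $k+1$, both $X_i$ and $w$ exceed $v$, so $g(|X_i-w|)\le g(X_i-v)+r$. This block is full, and therefore
\[
2\lambda\le\epsilon\lambda+rt_{k+1}^2 .
\]
Eliminating $r$ yields $t_kt_m\le t_{k+1}^2/2$. The ratios $x_k=t_k/t_m$ thus satisfy $x_m=1$ and $x_k\le x_{k+1}^2/2$, which gives $x_1\le2^{-2^{m-2}}$. On the other hand, $t_m\le C_v<\lambda$ gives $x_1>1/\lambda$. Hence $m<\Lambda+2$.

\section{Proof of Lemma \ref{le-ends}}\label{app-ends}
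Runs are defined by the source path, so in this proof we let them continue past the end of the epoch. Let $H(x)$ be the maximum of a run started at $x$, including the starting state.

Take $x<x'$. Along a path from $x$, start a second run at the first visit to $x'$. The original run ends no later than the second one, since a window containing a complete window is complete. Before the second run starts, the path is below $x'$. Hence $H(x')$ stochastically dominates $H(x)$.

Now let the first of the consecutive runs start at $x$ and have maximum $H$. After this run, all survivors are at most $H$. The source is therefore high whenever it is at or above $H$ again.

(a) Let $F$ be the event that the first run ends at a state at least $x$, and let $(F',H')$ be an independent copy of $(F,H)$. On $F$, the maximum of the second run conditionally dominates $H'$. The probability that $F$ occurs and this maximum is at least $H$ is thus at least
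\[
\Pr(F,F',H'\ge H)\ge\Pr(F)^2/2 .
\]
On the complement of $F$, apply the mirror argument to the minima. The total is at least $(\Pr(F)^2+(1-\Pr(F))^2)/2\ge1/4$.

(b) Let $\tau$ be the first time, at or after the end of the first run, with $X_\tau\ge x$. By domination, an auxiliary run started at $\tau$ has maximum at least $H$ with probability at least $\Pr(H'\ge H)\ge1/2$.

If nothing survives the second run, the source is high by definition. Otherwise, the second run visits a survivor, and all survivors are at least $x$. Then $\tau$ occurs by the end of the second run, and the auxiliary run ends by the end of the third.

\section{Proof of Lemma \ref{le-descent}}\label{app-descent}
We first record an inequality that needs no independence. For finitely many nonnegative random variables $Z_i$ and positive numbers $w_i$,
\begin{equation}\label{eq-average}
\Pr(Z_i<w_i)\le\theta\ \text{ for all }i\quad\Longrightarrow\quad\Pr\Big(\sum_iZ_i<\frac12\sum_iw_i\Big)\le2\theta .
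\end{equation}
This is Markov's inequality applied to $\sum_iw_i\one_{\{Z_i<w_i\}}$.

Fix $c<z\le y\le B$. The descent passes through $y$. By (M1), its number of visits to $y$ is geometric on $\{1,2,\dots\}$ with mean $n_y$. This number exceeds $\theta n_y$ with probability at least $1-\theta$.

From visit number $\lfloor\theta n_y\rfloor+1$ onward, the chain must pass through $z$. It makes more than $\theta n_z$ visits there with conditional probability at least $1-\theta$. With probability at least $1-2\theta$, there are consequently at least $\theta^2n_yn_z$ pairs $i\le j$ with $X_i=y$ and $X_j=z$. Each pair contributes $g(y-c)$ to $C_c^+$. Now apply \eqref{eq-average} over the pairs $(y,z)$.

\section{Proof of Lemma \ref{le-mass}}\label{app-mass}
For $k\ge2$, put $s_k=2^{-k}\pi[A,B]$. Let $z_k$ be the largest state with $\pi[z_k,B]>2s_k$. Let $z_k'\le B+1$ be the smallest integer with $\pi[z_k',B]\le s_k$. The intervals $F_k=[z_k,z_k')$ and $O_k=[z_k',B]$ satisfy $\pi(F_k)>\pi(O_k)$.

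Suppose that the implication fails for some $x,y,t$. Then $\pi[x,B]>4\pi[y,B]$. Choose $k$ with $\pi[y,B]\le s_k<2\pi[y,B]$. We get $k\ge2$, $F_k\subseteq[x,y)$ and $O_k\supseteq[y,B]$, so $\nu_t(F_k)<\delta\nu_t(O_k)$. Let $j\le\lambda$ be the power of two with $j\le\nu_t(O_k)<2j$. At the time $\tau$ of the $j$th visit to $O_k$,
\begin{equation}\label{eq-bad}
\nu_\tau(F_k)<2\delta j .
\end{equation}

We bound the probability of \eqref{eq-bad} for fixed $k$ and $j$. Each $u\in F_k$ is visited before $O_k$. By (M3), the expected time spent in $O_k$ before visit number $i+1$ to $u$ is $i\pi(O_k)/\pi(u)$. Markov's inequality gives $\Pr(\nu_\tau(u)\le i)\le i\pi(O_k)/(j\pi(u))$, and so
\[
\Pr\big(\nu_\tau(u)<4\delta j\pi(u)/\pi(O_k)\big)\le4\delta .
\]
By \eqref{eq-average}, the event \eqref{eq-bad} has probability at most $8\delta$.

Let $k_0=\lceil2\log\lambda\rceil+9$. There are at most $6\log^2\lambda$ pairs $(k,j)$ with $k<k_0$. Their total contribution is at most $48\delta\log^2\lambda\le2^{-9}$.

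A failure with $k\ge k_0$ requires a visit to $O_{k_0}$ within $\lambda$ slots. The heaviest state $u\in[A,B]$ has $\pi(u)\ge\pi[A,B]/\lambda>s_{k_0}$, so it lies below $O_{k_0}$. By (M3), such a visit has probability at most $\lambda\pi(O_{k_0})/\pi(u)\le\lambda^22^{-k_0}\le2^{-9}$. Adding the two bounds proves the lemma.

\section{Proof of Proposition \ref{prop-success}}\label{app-success}
We first analyze Step 4.

\begin{lemma}\label{le-final}
Condition on the past at the start of Step 4. Suppose that a state $c\in(a,b)$ satisfies
\begin{equation}\label{eq-hyp}
G_c(B)<\lambda,\qquad\pi(a,b')\le3\pi[b',B],\qquad\rho(a,c)\le\rho(c,b).
\end{equation}
Then the probability that some $v\le c$ survives Step 4 is at most $2^{-8}$.
\end{lemma}
\begin{proof}
Scale $\pi$ so that $\rho(c,c+1)=1$. This does not change $n_z$ or $G_c$. Let $B^*\ge B$ be the largest state with $G_c(B^*)<\lambda$, and define
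\[
W=\sum_{c<z\le y\le B^*}g(y-c)\pi(y)n_z,\qquad\omega=\frac W\lambda+\frac1{\rho(c,B^*+1)}.
\]
The last term is zero if $B^*$ is the top state. Since $W\le G_c(B^*)$, we have $0<\omega\le2$. Put $n=\lceil2^{13}/\omega\rceil$.

Let $\tau$ be the first time, from the start of Step 4 onward, with $X_\tau\le c$. An \emph{excursion} is a maximal interval of slots after $\tau$ in which the source exceeds $c$. The excursions are independent and identically distributed.

\emph{The first $n$ excursions are expensive for $c$.} Let an excursion have cost $C_c^+=Y$ and maximum $H$. By (M2), $\Pr(H\ge y)=1/\rho(c,y)$. Lemma \ref{le-descent} with $\theta=1/8$, applied at the first visit to $y$, gives
\[
\Pr(128Y\ge G_c(y))\ge\tfrac12\Pr(H\ge y).
\]
Integrating tails, $\E\min\{128Y,\lambda\}\ge\frac12\E\min\{G_c(H),\lambda\}$. The last expectation is at least $\lambda\Pr(H>B^*)$. It is also at least
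\[
\E\,G_c(\min\{H,B^*\})=\sum_{c<y\le B^*}\frac{G_c(y)-G_c(y-1)}{\rho(c,y)}=W.
\]
Hence $\E\min\{128Y/\lambda,1\}\ge\omega/4$. The sum of $n$ independent copies of this variable has mean at least $2^{11}$, and its variance is at most its mean. By Chebyshev's inequality, it is below one with probability at most $2^{-9}$. Outside this event, the first $n$ excursions contribute at least $\lambda/128\ge\epsilon\lambda$ to $C_c^+$.

\emph{The same period is not much more expensive for $a$.} Define
\[
W_a=\sum_{a<y,z\le B^*}\pi(y)\pi(z)\,g(y-a)\,\rho(a,\min\{y,z\}).
\]
The kernel $g(y-a)\rho(a,\min\{y,z\})$ is nondecreasing in both variables. By the mass condition in \eqref{eq-hyp}, restricting either variable to $[b',B^*]$ loses a factor of at most $4$. On this range, \eqref{eq-thin} gives $g(y-a)\le\kappa g(y-c)$, and \eqref{eq-hyp} gives $\rho(a,y)\le2\rho(c,y)$. Finally, a term with $z>y$ is at most the term with $y$ and $z$ exchanged. Thus
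\[
W_a\le64\kappa W',\qquad\text{where }W'=\sum_{b'\le z\le y\le B^*}g(y-c)\pi(y)n_z .
\]
Moreover,
\begin{equation}\label{eq-W}
W'\le\omega\lambda,\qquad\rho(a,c)W'\le\rho(c,b')W'\le G_c(B^*)<\lambda .
\end{equation}

Let $\mathcal P$ be the period from $\tau$ until just before excursion $n+1$. By (M1), a state $y>c$ receives $n\pi(y)$ visits in $\mathcal P$ on average. By the mirror image of (M1), a state $y\in(a,c]$ receives on average at most $\pi(y)(1+\rho(a,c))$ visits before the first excursion, and $\pi(y)$ visits after each excursion.

Let $Q$ be the sum of $g(X_i-a)$ over all $i\le j$ such that $i\in\mathcal P$, both $X_i,X_j\le B^*$, and $X_i,\dots,X_j>a$. The Markov property at $i$, (M1) and \eqref{eq-W} give
\[
\E Q\le(n+1+\rho(a,c))W_a\le64\kappa(2^{13}+5)\lambda .
\]
Let $V$ count those of the first $n$ excursions that exceed $B^*$. Then $\E V\le n\omega\le2^{13}+2$. Consequently, $Z=Q/\lambda+V$ has mean at most $2^{20}\kappa$, and $\Pr(Z\ge K)\le2^{-9}$.

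\emph{Combining the two estimates.} Suppose that $Z<K$ and that some $v\le c$ survives Step 4. Each run visits $v$. Hence $\tau$ precedes the first test of $a$, and no excursion meets two tests of $a$. Since $v>a$ survives, each test of $a$ ends with $C_a^+\ge\lambda$.

A test of $a$ contained in $\mathcal P$ therefore either adds at least $\lambda$ to $Q$, or meets its own excursion counted by $V$. As $Z<K$, the $K$ tests cannot all lie in $\mathcal P$. The first $n$ excursions are thus completed within the epoch. Their cost is at most $C_c^+\le C_v^+<\epsilon\lambda$, an event of probability at most $2^{-9}$. The total failure probability is at most $2^{-8}$.
\end{proof}

We now prove the proposition. By Lemma \ref{le-ends} and its mirror image, Step 1 is completed, or the epoch succeeds during it, with probability at least $\frac14\cdot\frac18=2^{-5}$. We show that a later failure requires one of six events, each of probability at most $2^{-8}$. If $|I_{\sigma_3}|=1$, Step 2 makes the epoch successful. We may therefore use \eqref{eq-short} up to time $\sigma_3$.

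\emph{Descent costs.} At time $\sigma_0$, let $c_0$ be the largest state with $G_{c_0}(B)\ge\lambda$, if there is one. By Lemma \ref{le-descent} with $\theta=2^{-10}$, the descent to $c_0$ costs at least $\epsilon\lambda$, except with probability $2^{-8}$. If some $c\le c_0$ belongs to $I_{\sigma_1}$, this descent is complete by $\sigma_1$, because the source is then low. Since $C_c^+\ge C_{c_0}^+$, this forces the exceptional event. Outside it, $G_c(B)<\lambda$ for every $c\in I_{\sigma_1}$. The ascent from $A$ gives the mirror statement for every $c\in I_{\sigma_2}$.

\emph{Masses.} The state $b'$ is visited during $[\sigma_1,\sigma_2]$, so $\nu^\uparrow[b',B]\ge1$. Since $(a',b')$ contains no point of $S_1$, the count $\nu^\uparrow(a',B]$ is below the first power of $1+\delta$ that exceeds $\nu^\uparrow[b',B]$. Hence
\[
\nu^\uparrow(a',b')<\delta\,\nu^\uparrow[b',B].
\]
Apply Lemma \ref{le-mass} at time $\sigma_1$. It covers all intervals at once, so the later choice of $a'$ and $b'$ causes no difficulty. Except with probability $2^{-8}$, we get $\pi(a',b')\le3\pi[b',B]$. Its mirror image at time $\sigma_2$ gives $\pi(a',b')\le3\pi[A,a']$.

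\emph{Final tests.} Let $c$ be the largest state in $[a,b)$ with $\rho(a,c)\le\rho(c,b)$. Then $\rho(c+1,b)<\rho(a,c+1)$. Outside the four events above, Lemma \ref{le-final} applies to $c$ if $c>a$, and its mirror image applies to $c+1$ if $c+1<b$. Except for two further events of probability at most $2^{-8}$, no point of $(a,b)$ survives.

The success probability is at least $2^{-5}-6\cdot2^{-8}=2^{-7}$.

\section{Proof of Proposition \ref{prop-block}}\label{app-block}
Every block $(s,t]$ with target $w$ satisfies
\begin{equation}\label{eq-block}
g(|X_i-w|)\le c_1\lambda\quad(s\le i\le t),\qquad C_w(s,t]\le c_1\lambda,
\end{equation}
where $c_1$ depends only on $\kappa$. This is clear if $t=s_0+1$. Otherwise, take $v\in I_{t-1}$. All of $X_{s_0},\dots,X_t$, and hence $w$, lie within distance $d+1$ of $v$ for some $d$ with $g(d)<\lambda$. This gives the first bound. For the second, $C_w(s,t-1]<2\lambda$, and the last slot adds at most $2\lambda+g(|X_t-w|)$.

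The attempts for this block are made in slots $s,\dots,t-1$. Waiting times for good channel slots have finite moments of all orders, and $g$ grows at most polynomially.

\subsection{Stored Samples}
A block uses at most $2/p_s$ attempts on average. Call a slot of the block \emph{settled} if both of the block's deliveries precede it. Let $\Gamma$ be the geometric waiting time from the first delivery to the next good slot. The AoII carried past the second delivery is at most $\Gamma g(\Gamma)$. It affects only slots with $X_i\ne w$, of which there are at most $C_w$. The settled slots thus cost at most $C_w(1+\Gamma g(\Gamma))$, whose mean is $O(\lambda)$.

Call $u$ an \emph{anchor} if $u=0$, if a block's first delivery occurs at $u$, or if $u$ is a settled last slot of a block. Apart from $0$, there are at most two anchors per block. Consider an unsettled slot $i$ and the last anchor $u<i$. The transmitter attempts in every slot strictly between them. At most one of these attempts succeeds, and it delivers a target. Hence $i-u\le\Gamma'$, where $\Gamma'$ is the waiting time for two good slots after $u$.

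By \eqref{eq-block}, every slot in $(u,i]$ has mismatch at most $\kappa(c_1\lambda+g(\Gamma'))$. The AoII $\Delta'$ carried past $u$ is either zero or the AoII of a settled slot. The unsettled slots assigned to $u$ therefore cost at most
\[
\Gamma'\Delta'+\kappa\Gamma'^2\big(c_1\lambda+g(\Gamma')\big).
\]
Since $\Gamma'$ is independent of the past, this has mean $O(\lambda)$.

\subsection{Fresh Samples}
Take $\gamma=1/(2\sqrt{c_1})$. By \eqref{eq-block}, the transmission probabilities are at most $1/2$. Call a period of transmitting until delivery a \emph{burst}. If a burst starts at $u$, then $g(|X_u-\hat X_u|)\le\Delta_u$. Its expected AoII over the slots after $u$ is thus $O(1+\Delta_u)$, and it uses $1/p_s$ attempts on average.

The remaining slots form \emph{stretches} $(f,\tau]$, from the delivery $f$ that ends one burst to the start $\tau$ of the next. Each stretch lies in one block. A burst started by $X_u=w$ delivers $w$ with probability at least $p_s$, and the rest of the block then costs at most $C_w$. So a block has at most $1+1/p_s$ stretches on average. It suffices to show that a stretch with $X_f\ne w$ has expected cost $O(\lambda\Lambda)$. This also bounds the mean of $\Delta_\tau$, and hence the cost of the next burst.

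Given $f$, the time $\tau$ is fixed by the source path. The source stays strictly on one side of $w$ during $[f,\tau)$. With $e_j=g(|X_j-w|)$, \eqref{eq-block} gives
\[
\sum_{f<j<\tau}e_j(\tau-j)\le c_1\lambda .
\]
Let $f=f_0<f_1<\cdots$ be the deliveries before $\tau$. Put $q_k=\gamma\sqrt{e_{f_k}/\lambda}$ and $x_k=q_k(\tau-f_k)$, with $x_k=0$ if $f_k$ does not exist.

Given the past at $f_k$, the next delivery falls in any particular slot with probability at most $q_k$. Thus $f_{k+1}$ exists with probability at most $\min\{1,x_k\}$, and
\[
\E[x_{k+1}^2\mid\text{past}]\le\sum_{f_k<j<\tau}q_k\frac{\gamma^2e_j}{\lambda}(\tau-j)^2\le\frac{x_k}4 .
\]
By the Cauchy--Schwarz and Jensen inequalities, $m_k=\E x_k$ satisfies $m_{k+1}\le\frac12\min\{\sqrt{m_k},m_k\}$. Since $m_0=O(\lambda)$, the sequence falls below one in $O(\Lambda)$ steps and then decreases geometrically. The expected number of deliveries is at most $1+\sum_k\min\{1,m_k\}=O(\Lambda)$. The expected number of attempts is larger by at most the factor $1/p_s$.

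Let $\ell_k$ be the time from $f_k$ to the next delivery or to $\tau$, whichever comes first. In these slots, the mismatch is at most $e_j+e_{f_k}$. The terms $e_j$ contribute at most $2c_1\lambda$ to the AoII of the whole stretch. The terms $e_{f_k}$ contribute at most $e_{f_k}\ell_k^2$, whose conditional mean is at most $2e_{f_k}/(p_sq_k)^2=O(\lambda)$. Summing over the deliveries gives $O(\lambda\Lambda)$.

\section{Proof of Theorem \ref{theo-lower}}\label{app-lower}
All constants in this appendix are absolute.

\subsection{The Source}
Let $h$ be the largest integer for which $n=2^h$, $M=2^{6n}$ and $L=M^{n+1}$ satisfy $L^7\le\lambda$. Then $h=\Lambda/2-O(1)$. For $0\le i<n$, put
\[
y_i=M^{i+1},\qquad\beta_i=2^{n-i}L,\qquad\eta_i=\frac{\lambda}{L^3\beta_i}=2^i\eta_0 .
\]
Note that $\eta_0\ge2h\beta_0$.

The source passes through $m$ \emph{sections} from right to left. In local coordinates, a section has states $-h,\dots,L$. It is entered at $L$ and left by a one-way move to $-h-1$. This is the state $L$ of the next section, or a final absorbing state.

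Within a section, the source stays at each state for a geometric time, of mean one unless stated otherwise. It then crosses an adjacent edge with probability proportional to the inverse of its resistance. For $1\le i<n$, the edge $(y_i-1,y_i)$ has resistance $\beta_i$. All other edges in $[0,L]$ have resistance one. Hence
\[
\rho(y_i,L)\le\beta_i,\qquad\rho(0,L)\le\beta_0 .
\]
The edge $(-1,0)$ has resistance $\eta_0/h$.

Each section has its own independent fair bits $\xi_1,\dots,\xi_h$. Set $i_0=0$. For $k=1,\dots,h$, let $\mu_k=i_{k-1}+2^{h-k}$ and define the state $-k$ as follows.
\begin{itemize}
\item If $\xi_k=1$, set $i_k=\mu_k$. The mean holding time is $t_k=1$, and the edge $(-k-1,-k)$ has resistance $\eta_{\mu_k}$.
\item If $\xi_k=0$, set $i_k=i_{k-1}$. The mean holding time is $t_k=\sqrt{\lambda/y_{\mu_k}}$, and that edge has resistance $\eta_0/h$.
\end{itemize}
Write $i=i_h$. The indices $\mu_k$ with $\xi_k=1$ are strictly increasing and at most $i$. Those with $\xi_k=0$ exceed $i$. In particular, $\rho(-h-1,L)\le5\eta_i$.

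Up to the exit, (M1) and (M2) apply with $\pi(y)$ equal to the mean holding time at $y$ multiplied by the sum of the inverse resistances at $y$. We have $1\le\pi(y)\le2$ on $[0,L]$, and $\pi(-k)\le2ht_k/\eta_0$.

\subsection{A Transmitter That Knows the Source}
On a perfect channel, send a fresh sample on entering a section and at the first visit to $v=y_i$. Also send the final absorbing state.

By (M1), the time to reach $v$ from any state in $[v,L]$ has mean $O(L\beta_0)$. Its second moment is therefore $O(L^2\beta_0^2)$. The expected AoII before reaching $v$ is thus $O(L^3\beta_0^2)=O(\lambda)$.

Each state $y$ receives at most $5\eta_i\pi(y)$ visits in the section on average. Counting pairs with (M1), the expected cost above $v$ is $O(\eta_iL^3\beta_i)=O(\lambda)$.

Below $v$, use the mirror image of (M1), noting that the exit only reduces visit counts. Since $\rho(\max\{y,z\},v)\le\sqrt{\rho(y,v)\rho(z,v)}$, the expected cost below $v$ is at most
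\[
10\eta_iv\Big(\sum_{y<v}\pi(y)\sqrt{\rho(y,v)}\Big)^2=O\Big(\eta_iv^3\beta_0+h^44^nv\max_kt_k^2\Big).
\]
The two terms come from the nonnegative and the negative states. The first equals $\lambda2^i(v/L)^3\le\lambda$. The second is at most $\lambda$, because $vt_k^2\le\lambda/M$ for every $k$.

Finally, the AoII in the slot of exit is at most three times that in the preceding slot. The total expected cost is $O(m\lambda)$ for every choice of bits and every horizon.

\subsection{A Model-Free Transmitter}
Round $k$ of a section lasts from the first visit to $-k$ until just before the first visit to $-k-1$. Let $Y$ be the estimate in its first slot. The past and the earlier bits determine $Y$ and $\mu_k$, and they are independent of $\xi_k$. With probability $1/2$, one of the following two cases therefore occurs.

\paragraph*{Case 1} $Y\ge y_{\mu_k}$ and $\xi_k=0$. With probability at least $1/4$, the source stays at $-k$ for at least $t_k$ slots. Then $C_Y\ge y_{\mu_k}t_k^2/2=\lambda/2$ over the round.

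\paragraph*{Case 2} $Y<y_{\mu_k}$ and $\xi_k=1$. Write $c=y_{\mu_k}-1$, $\beta=\beta_{\mu_k}$ and $\eta=\eta_{\mu_k}$. Since $\rho(-k,c)\le2\eta$, (M2) shows that the source reaches $c$ in this round with probability at least $1/3$. From $c$, it starts an upward excursion before the round ends with probability at least $\eta/(\eta+\beta)$. It thus makes $j=\lceil\eta/\beta\rceil$ such excursions with probability at least $e^{-2}$.

The excursions are independent of each other and of their number. Each reaches $L$ with probability at least $1/2$, because $\rho(c,L)\le2\beta$. Also, $n_z\ge\beta$ for $z>c$, so $G_c(L)\ge\beta^2L^3/24$. By Lemma \ref{le-descent} with $\theta=1/8$, each excursion costs $\Omega(\beta^2L^3)$ with probability at least $1/4$. With probability at least $1/8$, at least $j/8$ of them do so. In that event,
\[
C_Y^+\ge C_c^+=\Omega(\eta\beta L^3)=\Omega(\lambda).
\]

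\medskip
In both cases, holding $Y$ throughout the round costs $\Omega(\lambda)$ with probability bounded away from zero. Any attempt during the round costs $\lambda$. Each of the $mh$ disjoint rounds therefore has expected cost $\Omega(\lambda)$. For some fixed choice of the bits, the total expected cost is $\Omega(mh\lambda)=\Omega(m\lambda\Lambda)$. By monotone convergence, a bound of the same order holds at some finite horizon $T$.

\end{document}
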